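\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\D}{\mathcal{D}_r}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Sr}{\mathbf{S}^{(r)}}
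\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\title{On the best approximate additivity of scatter functionals\\ without second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virta showed that, under regularity conditions, both additivity and full affine equivariance single out the covariance matrix among scatter functionals. We determine exactly how much of each property can be kept when second moments are given up. Let $0<r<2$ and consider positive-definite, affine equivariant functionals of the non-degenerate distributions on $\R^p$ that have a finite moment of some order above $r$. The smallest factor within which such a functional can be additive over $n$ independent terms is $\{1+(n-1)p\}^{2/r-1}$. The smallest factor within which it can be equivariant under linear maps onto $\R^k$ is $(p-k+1)^{2/r-1}$. The lower bounds assume no continuity. A single functional, built from the error of estimating a random vector in Gaussian noise, attains both values for all $n$, $p$ and $k$.

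\medskip
\noindent\textit{Keywords:} Additivity, affine equivariance, heavy tails, minimum mean square error, scatter functional
\end{abstract}

\section{The properties of the covariance matrix, up to a factor}

Fix $r\in(0,2)$. Call a random vector \emph{non-degenerate} if it is not concentrated on an affine hyperplane, and let $\D(\R^p)$ be the class of non-degenerate $p$-variate random vectors $\bx$ with $\E\|\bx\|^s<\infty$ for some $s>r$. These classes are closed under independent sums and surjective affine maps. The square integrable members form the subclass $\mathcal{L}_2(\R^p)$. We write $\R^{p\times p}_{++}$ for the positive-definite matrices, $\le$ for the positive semidefinite order and $\sim$ for equality in distribution. On $\mathcal{L}_2(\R^p)$ the covariance matrix has the following properties.

\begin{itemize}
\item[\#1] \emph{Affine equivariance}: $\Cov(\bA\bx+\bbeta)=\bA\Cov(\bx)\bA^\top$ for invertible $\bA$ and $\bbeta\in\R^p$.
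\item[\#2] \emph{Additivity}: $\Cov(\sum_i\bx_i)=\sum_i\Cov(\bx_i)$ for independent $\bx_1,\ldots,\bx_n$.
\item[\#3] \emph{The independence property}: $\{\Cov(\bx)\}_{ij}=0$ if $x_i$ and $x_j$ are independent.
\item[\#4] \emph{Full affine equivariance}: the identity in \#1 holds for all $\bA\in\R^{k\times p}$ and $\bbeta\in\R^k$.
\end{itemize}

The substitutes for $\Cov$ used with heavy-tailed data are usually required to satisfy only the first of these.

\begin{definition}
A scatter functional on $\D(\R^p)$, or on $\mathcal{L}_2(\R^p)$, is a map $\bS$ from that class to $\R^{p\times p}_{++}$ which depends on its argument only through the distribution and satisfies $\bS(\bA\bx+\bbeta)=\bA\bS(\bx)\bA^\top$ for all invertible $\bA$ and all $\bbeta$.
\end{definition}

Nordhausen and Tyler \cite{NT} pointed out that methods such as factor analysis also need \#2, and asked whether any scatter functional other than $\Cov$ has it. Virta \cite{Virta} proved that a scatter functional which is standardized and weakly continuous at the normal distributions equals $\Cov$ as soon as it satisfies \#2 or \#4. There are several related uniqueness results. Dudley \cite[Theorem 5]{Dudley} showed that on samples of a fixed size in dimension $p\ge2$, equivariance under singular maps forces a multiple of the sample covariance matrix. Mattner \cite{Mattner} described continuous additive functionals of univariate distributions in terms of cumulants. Whitmeyer \cite{Whitmeyer} recently showed that an additive statistic which is monotone in the convex order must vanish if it is defined on all centered distributions with a finite moment of a given order in $[1,2)$.

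All of these results concern exact identities. They do not say whether a functional that needs fewer than two moments must miss \#2 narrowly or by a wide margin. To measure the margin we use the following definition.

\begin{definition}\label{def:add}
Let $n\ge2$ and $0<a\le b<\infty$. A scatter functional $\bS$ is $(a,b)$-additive for $n$ terms if
\[
a\sum_{i=1}^n\bS(\bx_i)\le\bS\Big(\sum_{i=1}^n\bx_i\Big)\le b\sum_{i=1}^n\bS(\bx_i)
\]
for all independent $\bx_1,\ldots,\bx_n$ in its domain.
\end{definition}

Property \#4 connects different dimensions, so its approximate form involves two functionals.

\begin{definition}\label{def:fae}
Let $1\le k<p$ and $0<a\le b<\infty$. Scatter functionals $\bS_p$ on $\D(\R^p)$ and $\bS_k$ on $\D(\R^k)$ form an $(a,b)$-equivariant pair if
\[
a\,\bA\bS_p(\bx)\bA^\top\le\bS_k(\bA\bx)\le b\,\bA\bS_p(\bx)\bA^\top
\]
for all $\bx\in\D(\R^p)$ and all $\bA\in\R^{k\times p}$ of rank $k$.
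\end{definition}

In both definitions we call $b/a$ the \emph{distortion}. In Section \ref{sec:main} we prove that the smallest possible distortions on $\D(\R^p)$ are
\begin{equation}\label{eq:values}
\{1+(n-1)p\}^{2/r-1}\qquad\text{and}\qquad(p-k+1)^{2/r-1},
\end{equation}
respectively. For example, if only a moment of order above one is assumed, the decomposition $\bS(\bx+\by)=\bS(\bx)+\bS(\by)$ can be made to hold within the factor $p+1$, and within no smaller factor.

The closest quantitative result that we know is the theorem of Lewis \cite{Lewis}, extended to $r<1$ in \cite{SZ}: a $p$-dimensional subspace of $L_r$ is within distance $p^{1/r-1/2}$ of Euclidean space. In statistical terms it concerns the M-functional that solves
\[
\bM=\E\{(\mathbf{d}^\top\bM^{-1}\mathbf{d})^{r/2-1}\mathbf{d}\mathbf{d}^\top\},
\]
where $\mathbf{d}$ is the difference of two independent copies of $\bx$. For $r=1$ this is, up to a constant, the affine equivariant Gini covariance matrix of \cite{Gini}. The case $k=1$ of the second value in \eqref{eq:values} is in essence Lewis's theorem and its sharpness. For additivity, applying that theorem on both sides of Definition \ref{def:add} gives a distortion of order $p^{2(2/r-1)}$ for fixed $n$ and $r$, the square of the optimal order. We therefore use a different functional.

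\section{The functional and two regularity conditions}\label{sec:functional}

For a random vector $\bx$ and $\bM\in\R^{p\times p}_{++}$, let $\beps\sim\mathcal{N}(\mathbf{0},\bM)$ be independent of $\bx$ and put
\[
\bC_\bx(\bM)=\E\{\Cov(\bx\mid\bx+\beps)\}.
\]
This is the minimum mean square error matrix of information theory \cite{GSV,PP}. It exists without any moment assumptions, since $\Cov(\bx\mid\bx+\beps)=\Cov(\beps\mid\bx+\beps)$. We integrate it over all noise levels. With $\gamma=r/2$, set
\[
\bF_\bx(\bM)=\int_0^\infty\bC_\bx(\bM/t)\,\omega(dt),\qquad\omega(dt)=\frac{\sin\pi\gamma}{\pi}\,t^{-\gamma}\,dt .
\]

\begin{definition}\label{def:S}
For $\bx\in\D(\R^p)$, the matrix $\Sr(\bx)$ is the solution $\bM\in\R^{p\times p}_{++}$ of $\bF_\bx(\bM)=\bM$.
\end{definition}

Lemma \ref{lem:fixed} shows that the solution exists, is unique and is reached by iterating $\bF_\bx$ from any starting point. We use the symbol $\Sr$ in every dimension.

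The continuity condition of \cite{Virta} is too strong for our domains, as we explain in Section \ref{sec:discussion}. The following two conditions take the moments into account.

\begin{definition}
A scatter functional $\bS$ is \emph{moment continuous} if $\bS(\bx_j)\to\bS(\bx)$ whenever $\bx_j\to\bx$ in distribution within its domain and $\sup_j\E\|\bx_j\|^s<\infty$ for some $s>r$. It is \emph{moment bounded} if, for every $s>r$, it is bounded on the part of its domain where $\E\|\bx\|^s\le1$.
\end{definition}

By the law of large numbers, moment continuity makes the sample version of $\bS$ strongly consistent. Moment boundedness says that $\bS$ reacts to rare large values less strongly than $\Cov$ does. Neither condition is needed for the lower bounds in \eqref{eq:values}. We use the second one only to transfer the additivity bound to the square integrable setting of \cite{Virta}.

\section{The main results}\label{sec:main}

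We first establish the properties of $\Sr$ and then show that no scatter functional does better. The lemmas used in the proofs are in Appendix \ref{sec:aux}.

\begin{proposition}\label{prop:basic}
$\Sr$ is a moment continuous and moment bounded scatter functional on $\D(\R^p)$, and $\Sr(\bx)=\bSig$ for $\bx\sim\mathcal{N}(\mathbf{0},\bSig)$. If $\bx$ consists of independent subvectors $\bx_1,\ldots,\bx_n$, then
\begin{equation}\label{eq:block}
\Sr(\bx)=\diag\{\Sr(\bx_1),\ldots,\Sr(\bx_n)\}.
\end{equation}
\end{proposition}

\begin{proof}
Parts (iii) and (iv) of Lemma \ref{lem:C} carry over from $\bC$ to $\bF$ by integration. Together with the uniqueness of the fixed point, they give affine equivariance and \eqref{eq:block}. If $\bx\sim\mathcal{N}(\mathbf{0},\bSig)$, then $\bC_\bx(\bSig/t)=\bSig/(1+t)$. As $\int_0^\infty(1+t)^{-1}\omega(dt)=1$, the fixed point is $\bSig$.

In the two regularity conditions we may assume $s\le2$. By Lemma \ref{lem:C}(i) and (vi), $\bF_\bx(\bI_p)$ is bounded over the $\bx$ with $\E\|\bx\|^s\le1$. By Lemma \ref{lem:fixed}, so is $\Sr(\bx)$. Finally, let $\bx_j\to\bx$ in distribution with bounded $s$th moments, and put $\bM=\Sr(\bx)$. Lemma \ref{lem:C}(v) and dominated convergence, with the majorant supplied by parts (i), (ii) and (vi), give $\bF_{\bx_j}(\bM)\to\bM$. So for any $\kappa>1$ we eventually have $\kappa^{-1}\bM\le\bF_{\bx_j}(\bM)\le\kappa\bM$. Lemma \ref{lem:fixed} then gives $\kappa^{-1/\gamma}\bM\le\Sr(\bx_j)\le\kappa^{1/\gamma}\bM$.
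\end{proof}

In the next result, the left-hand inequalities come from the data processing argument that is used in \cite{Zamir,VG} to prove the Fisher information and entropy power inequalities. The main work is in the right-hand inequalities.

\begin{proposition}\label{prop:upper}
For all $\bx\in\D(\R^p)$ and all $\bA\in\R^{k\times p}$ of rank $k$,
\begin{equation}\label{eq:fae}
\bA\Sr(\bx)\bA^\top\le\Sr(\bA\bx)\le(p-k+1)^{2/r-1}\bA\Sr(\bx)\bA^\top .
\end{equation}
For all independent $\bx_1,\ldots,\bx_n\in\D(\R^p)$,
\begin{equation}\label{eq:add}
\sum_{i=1}^n\Sr(\bx_i)\le\Sr\Big(\sum_{i=1}^n\bx_i\Big)\le\{1+(n-1)p\}^{2/r-1}\sum_{i=1}^n\Sr(\bx_i).
\end{equation}
\end{proposition}

\begin{proof}
To obtain \eqref{eq:add}, stack the $\bx_i$ into a vector in $\D(\R^{np})$ and apply \eqref{eq:block} and \eqref{eq:fae} with $\bA=(\bI_p,\ldots,\bI_p)$. It remains to prove \eqref{eq:fae}.

The truncations $\bx\,1\{\|\bx\|\le j\}$ are non-degenerate for large $j$, so by moment continuity we may assume that $\bx$ is bounded. By affine equivariance in $\R^p$ and in $\R^k$, we may also assume $\Sr(\bx)=\bI_p$ and $\bA\bA^\top=\bI_k$. Lemma \ref{lem:C}(iii) gives $\bF_{\bA\bx}(\bI_k)\ge\bA\bF_\bx(\bI_p)\bA^\top=\bI_k$, and the left-hand inequality follows from Lemma \ref{lem:fixed}.

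Put $u=p-k+1$. Since $(1-\gamma)/\gamma=2/r-1$, the same lemma reduces the right-hand inequality to showing that $\bv^\top\bF_{\bA\bx}(\bI_k)\bv\le u^{1-\gamma}$ for each unit vector $\bv$. After orthogonal transformations, first of $\R^k$ and then of $\R^p$, we have $\bv=\be_1$ and $\bA\bx=(x_1,\ldots,x_k)^\top$. Thus we must prove
\begin{equation}\label{eq:goal}
\kappa:=\{\bF_{\bA\bx}(\bI_k)\}_{11}\le u^{1-\gamma}.
\end{equation}

Let $\bmm$ and $J$ be as in Lemma \ref{lem:J}. For $\bq\in[0,\infty)^p$ define
\[
g_i(\bq)=\int_0^\infty m_i(t\bq)\,\omega(dt),\qquad f(\bq)=\gamma\int_0^\infty t^{-1}J(t\bq)\,\omega(dt).
\]
If $q_i>0$, then $m_i(t\bq)\le\min\{\Var(x_i),1/(tq_i)\}$, so $g_i(\bq)$ is finite. Each $g_i$ is non-increasing in every coordinate, and $g_i(w\bq)=w^{\gamma-1}g_i(\bq)$ for $w>0$. As $J(t\bq)=\int_0^t\bq^\top\bmm(w\bq)\,dw$, Tonelli's theorem gives
\begin{equation}\label{eq:euler}
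f(\bq)=\sum_{i:\,q_i>0}q_i\,g_i(\bq).
\end{equation}
Let $\mathbf{1}=(1,\ldots,1)^\top\in\R^p$, and let $\bq_w=(w,1,\ldots,1,0,\ldots,0)^\top$ have $k-1$ ones after the entry $w$. Then $g_i(\mathbf{1})=\{\bF_\bx(\bI_p)\}_{ii}=1$ for all $i$, so $f(\mathbf{1})=p$. Also $g_1(\bq_1)=\kappa$. We now bound $f(\bq_u)$ from both sides.

The coordinates of $\bq_u$ add up to $p$. Integrating the inequality in \eqref{eq:J} for the points $t\mathbf{1}$ and $t\bq_u$ therefore gives
\begin{equation}\label{eq:above}
f(\bq_u)\le f(\mathbf{1})+\gamma\sum_{i=1}^p(\bq_u-\mathbf{1})_i\,g_i(\mathbf{1})=p .
\end{equation}
In the other direction, $g_i(\bq_1)\ge g_i(\mathbf{1})=1$, so \eqref{eq:euler} yields $f(\bq_1)\ge\kappa+k-1$. For $w\ge1$ we have $\bq_w\le w\bq_1$ coordinatewise, and hence $g_1(\bq_w)\ge w^{\gamma-1}\kappa$. Integrating the equality in \eqref{eq:J} for the points $t\bq_1$ and $t\bq_u$, we get
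\begin{equation}\label{eq:below}
f(\bq_u)=f(\bq_1)+\gamma\int_1^ug_1(\bq_w)\,dw\ge\kappa+k-1+\kappa(u^\gamma-1).
\end{equation}
Together, \eqref{eq:above} and \eqref{eq:below} say that $\kappa u^\gamma\le p-k+1=u$, which is \eqref{eq:goal}.
\end{proof}

The lower bounds use one standard fact repeatedly. If the components of $\bx$ are symmetric, independent and identically distributed, then equivariance under sign changes and permutations makes $\bS(\bx)$ a multiple of the identity.

\begin{proposition}\label{prop:lower}
Let $p\ge1$ and $n\ge2$, and let $\bS$ be $(a,b)$-additive for $n$ terms. Assume that either
\begin{itemize}
\item[(i)] $\bS$ is any scatter functional on $\D(\R^p)$, or
\item[(ii)] $\bS$ is a moment bounded scatter functional on $\mathcal{L}_2(\R^p)$.
\end{itemize}
Then $b/a\ge\{1+(n-1)p\}^{2/r-1}$. If in case (i) $\bS$ is also moment continuous, then $a\le1$ and $b\ge\{1+(n-1)p\}^{2/r-1}$ hold separately.
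\end{proposition}

\begin{proof}
Fix $\alpha\in(r,2)$ and write
\[
N=1+(n-1)p,\qquad c=N^{1/\alpha},\qquad\bB=\diag(c,1,\ldots,1).
\]
Let $\bT_\delta$ be the matrix with columns $\be_1,\be_1+\delta\be_2,\ldots,\be_1+\delta\be_p$. It is invertible for $\delta>0$, and its first row consists of ones. Suppose that $\bS(\bv)=\sigma\bI_p$, let $\bv_1,\ldots,\bv_n$ be independent copies of $\bv$, and put
\[
\by_\delta=\bv_1+\bT_\delta\bv_2+\cdots+\bT_\delta\bv_n .
\]
For $\delta>0$, the upper inequality of Definition \ref{def:add} gives
\begin{equation}\label{eq:ydelta}
\{\bS(\by_\delta)\}_{11}\le b\{\sigma+(n-1)p\sigma\}=bN\sigma .
\end{equation}

We prove the last claim first. Let $\bv$ have independent standard symmetric $\alpha$-stable components. Then $\by_0\sim\bB\bv$, and the $\by_\delta$ with $\delta\le1$ have bounded moments of every order below $\alpha$. Moment continuity turns \eqref{eq:ydelta} into $c^2\le bN$, that is, $b\ge N^{2/\alpha-1}$, and we let $\alpha\downarrow r$. Standard normal summands show that $a\le1$.

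Without continuity we cannot let $\delta$ tend to zero. Instead, we construct distributions for which the limit can be replaced by an exact factorization at a positive $\delta$.

\emph{Step 1: an order respected by $\bS$.} Say that a distribution $P$ \emph{divides} $Q$ if $Q=P*P'$ for some distribution $P'$. Write $\bx\prec\by$ if the distribution of $\bx+\bw$ divides that of $\by$ for some non-degenerate, infinitely divisible $\bw$ independent of $\bx$. We claim that, for $\bx$ and $\by$ in the domain,
\begin{equation}\label{eq:mono}
\bx\prec\by\quad\Longrightarrow\quad a\,\bS(\bx)\le\bS(\by).
\end{equation}
To see this, split $\bw$ into $n-1$ independent identically distributed terms, which are necessarily non-degenerate, and add the remaining factor of $\by$ to one of them. This represents the distribution of $\by$ as that of a sum of $\bx$ and $n-1$ further independent non-degenerate vectors. Each term of an independent sum has every absolute moment that the sum has, so all terms lie in the domain. The lower inequality of Definition \ref{def:add} now gives \eqref{eq:mono}.

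\emph{Step 2: the test distributions.} For a finite measure $\mu$ on $\R^p$, let $\CP(\mu)$ be the compound Poisson distribution with L\'evy measure $\mu$, and let $\bT\mu$ be the image of $\mu$ under a matrix $\bT$. For a measure $\nu$ on $\R$, let $\nu[\be]$ be its image under $t\mapsto t\be$. For $j\in\{0,1,\ldots,\infty\}$, let $\nu_j$ put mass $N^{-i}$ at each of the points $\pm c^i$, for the integers $0\le i\le j$. Set
\[
\mu_j=\sum_{l=1}^p\nu_j[\be_l],\qquad\bxi_j\sim\CP(\mu_j).
\]
Let $\bell_0,\bell_1,\ldots$ be independent vectors, independent of $\bxi_j$, with the Laplace density $2^{-p}\exp(-\|\cdot\|_1)$. For $h\in\{0,1,\ldots,\infty\}$ define
\[
\blam_h=\sum_{i\ge h}c^{-i}\bell_i\quad(\blam_\infty=\mathbf{0}),\qquad\bv(j,h)=\bxi_j+\blam_h .
\]
For $j<\infty$, the vector $\bv(j,h)$ has all moments. For $j=\infty$ it has the moments of order $s<\alpha$, because then $\sum_iN^{-i}c^{is}<\infty$. Its components are non-constant, symmetric, independent and identically distributed. Hence $\bS\{\bv(j,h)\}=\sigma(j,h)\bI_p$ with $\sigma(j,h)>0$, where in case (ii) we only allow $j<\infty$.

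\emph{Step 3: the factorization.} Fix finite $j\ge1$ and $h\ge0$, and form $\by_\delta$ from $\bv=\bv(j,h)$. We claim that, for all small $\delta>0$,
\begin{equation}\label{eq:factor}
\bB\,\bv(j-1,h+2)\prec\by_\delta .
\end{equation}
We have $\blam_h=c^{-h}\bell_h+\blam_{h+1}$. The first component of $\bB\blam_{h+2}$ is distributed as that of $\blam_{h+1}$, and each of its other components lacks just one Laplace term. So the distribution of $\bB\blam_{h+2}$ divides that of $\blam_{h+1}$. Apply this to $\bv_1$, and keep only the compound Poisson parts of $\bv_2,\ldots,\bv_n$. It follows that the distribution of $\by_\delta$ is divisible by
\[
\mathrm{Law}(\bB\blam_{h+2})*\CP(\mu_j)*\big[\mathrm{Law}(c^{-h}\bell_h)*\CP\{(n-1)\bT_\delta\mu_j\}\big].
\]
By Lemma \ref{lem:absorb}, for small $\delta$ the factor in square brackets is divisible by $\CP\{(n-1)\bT_0\mu_j\}$. Now $\bT_0\mu_j=p\,\nu_j[\be_1]$ and $N\nu_j[\be_1]=\nu_{j-1}[c\be_1]+N\nu_0[\be_1]$, so that
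\[
\mu_j+(n-1)\bT_0\mu_j=N\nu_j[\be_1]+\sum_{l=2}^p\nu_j[\be_l]=\bB\mu_{j-1}+\mu',
\]
where $\mu'=N\nu_0[\be_1]+\sum_{l=2}^p(\nu_j-\nu_{j-1})[\be_l]$. Thus the distribution of $\by_\delta$ is divisible by $\mathrm{Law}\{\bB\bv(j-1,h+2)\}*\CP(\mu')$. Since $\CP(\mu')$ is non-degenerate and infinitely divisible, \eqref{eq:factor} follows.

\emph{Step 4: iteration.} By \eqref{eq:ydelta}, \eqref{eq:mono} and \eqref{eq:factor},
\[
ac^2\,\sigma(j-1,h+2)\le bN\,\sigma(j,h).
\]
Put $\theta=ac^2/(bN)$ and apply this $j$ times. As $\blam_{2j}$ is non-degenerate and infinitely divisible, we have $\bv(0,\infty)\prec\bv(0,2j)$, and therefore
\begin{equation}\label{eq:growth}
\sigma(j,0)\ge\theta^j\sigma(0,2j)\ge\theta^j\,a\,\sigma(0,\infty).
\end{equation}
The left-hand side is bounded in $j$. Indeed, $\bv(\infty,0)\sim\bv(j,0)+\bw_j$ with an independent, symmetric and non-degenerate $\bw_j\sim\CP(\mu_\infty-\mu_j)$. In case (i), \eqref{eq:mono} gives $\sigma(j,0)\le\sigma(\infty,0)/a$. In case (ii), take $s\in(r,\alpha)$. The symmetry of $\bw_j$ gives $\E\|\bv(j,0)\|^s\le2\,\E\|\bv(\infty,0)\|^s$, and moment boundedness applies after rescaling. Hence \eqref{eq:growth} forces $\theta\le1$, that is, $b/a\ge N^{2/\alpha-1}$. Letting $\alpha\downarrow r$ completes the proof.
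\end{proof}

The bound for full affine equivariance is much easier. It is a version of the familiar comparison of $\ell_r^p$ with Euclidean space.

\begin{proposition}\label{prop:lowerfae}
If scatter functionals $\bS_p$ on $\D(\R^p)$ and $\bS_k$ on $\D(\R^k)$ form an $(a,b)$-equivariant pair, then $b/a\ge(p-k+1)^{2/r-1}$.
\end{proposition}

\begin{proof}
Let $u=p-k+1$ and $\alpha\in(r,2)$, and let $\bx$ have independent standard symmetric $\alpha$-stable components. Define
\[
\bA_1\bx=(x_1,\ldots,x_k)^\top,\qquad\bA_2\bx=(x_1+x_{k+1}+\cdots+x_p,\,x_2,\ldots,x_k)^\top .
\]
Then $\bS_p(\bx)=\sigma\bI_p$ and $\bS_k(\bA_1\bx)=\sigma'\bI_k$ with $a\sigma\le\sigma'$. Since $\bA_2\bx\sim\diag(u^{1/\alpha},1,\ldots,1)\bA_1\bx$, the upper inequality for $\bA_2$ gives $u^{2/\alpha}\sigma'\le bu\sigma$. Hence $b/a\ge u^{2/\alpha-1}$, and we let $\alpha\downarrow r$.
\end{proof}

\section{Discussion}\label{sec:discussion}

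Propositions \ref{prop:upper}--\ref{prop:lowerfae} prove that the values in \eqref{eq:values} are the exact minima. In particular, given $K>1$, a scatter functional on $\D(\R^p)$ that is additive for two terms with distortion at most $K$ exists if and only if
\[
r\ge\frac{2\log(p+1)}{\log(p+1)+\log K}.
\]
This shows how far the characterization in \cite{Virta} can be pushed. In a fixed dimension it is unstable: every $K>1$ admits some $\Sr$, and $\Sr$ is not within any constant factor of $\Cov$, being moment bounded while $\Cov$ is not. As $p\to\infty$ with $K$ fixed, on the other hand, the required number of moments tends to two.

Two other domains can be treated at once. On the class of all non-degenerate distributions no finite distortion is possible, as one sees by restricting to $\D(\R^p)$ and letting $r\downarrow0$. On the non-degenerate distributions with a finite $r$th moment, the values in \eqref{eq:values} are still the infima, since $\bS^{(r')}$ is available there for every $r'<r$. We do not know whether these infima are attained.

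We did not assume weak continuity at the normal distributions, because on our domains it is incompatible with any finite distortion in Definition \ref{def:add}. In the notation of the proof of Proposition \ref{prop:lower}, let $\bx_j=\bz+t_j\bw_j$, where $\bz\sim\mathcal{N}(\mathbf{0},\bI_p)$ and $\bw_j\sim\CP(n^{-j}\mu_0)$ are independent and $t_j^2=j(nb)^j$. Then $\bx_j\to\bz$ in distribution. The sum of $n^j$ independent copies of $\bx_j$ is distributed as $n^{j/2}\bz+t_j\bxi_0$. Hence $a\,t_j^2\,\bS(\bxi_0)\le(nb)^j\bS(\bx_j)$, and $\bS(\bx_j)$ is unbounded. This applies to $\Cov$ on $\mathcal{L}_2(\R^p)$ as well. The proofs in \cite{Virta} only use continuity along sequences that come from the central limit theorem, and there this difficulty does not arise.

The functional $\Sr$ also has an approximate form of \#3. If $x_i$ and $x_j$ are independent, then \eqref{eq:block} and \eqref{eq:fae} place the corresponding $2\times2$ submatrix of $\Sr(\bx)$ between $\mathbf{D}/L$ and $\mathbf{D}$, where $\mathbf{D}$ is diagonal and $L=(p-1)^{2/r-1}$. The associated correlation is then at most $(L-1)/(L+1)$ in absolute value. We do not claim that this is optimal.

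Finally, Virta \cite{Virta} asks about shape functionals, which are equivariant only up to a scalar. For $k\ge2$, Proposition \ref{prop:lowerfae} extends to them, even if $a$ and $b$ may be multiplied by a common factor depending on $\bx$ and $\bA$. Indeed, in its proof $\bS_k(\bA_2\bx)$ is proportional to $\diag(u^{2/\alpha},1,\ldots,1)$, whereas $\bA_2\bS_p(\bx)\bA_2^\top$ is proportional to $\diag(u,1,\ldots,1)$. We leave the corresponding problem for additivity open.

\appendix

\section{Auxiliary results}\label{sec:aux}

The first lemma collects properties of the error matrix. Parts (i)--(v) are standard, see \cite{VG,WV} for results of this kind. We include the proof because our vectors need not be integrable.

\begin{lemma}\label{lem:C}
Let $\bx$ be any $p$-variate random vector and let $\bM,\bM'\in\R^{p\times p}_{++}$.
\begin{itemize}
\item[(i)] $\mathbf{0}\le\bC_\bx(\bM)\le\bM$, and $\bC_\bx(\bM)$ is positive definite if $\bx$ is non-degenerate.
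\item[(ii)] If $\bM\le\bM'$, then $\bC_\bx(\bM)\le\bC_\bx(\bM')$.
\item[(iii)] If $\bA$ has full row rank, then $\bC_{\bA\bx+\bbeta}(\bA\bM\bA^\top)\ge\bA\bC_\bx(\bM)\bA^\top$, with equality for invertible $\bA$.
\item[(iv)] If $\bx$ consists of independent subvectors $\bx_i$ and $\bM$ is block diagonal with matching blocks $\bM_i$, then $\bC_\bx(\bM)$ is block diagonal with blocks $\bC_{\bx_i}(\bM_i)$.
\item[(v)] If $\bx_j\to\bx$ in distribution, then $\bC_{\bx_j}(\bM)\to\bC_\bx(\bM)$.
\item[(vi)] There is a constant $c_p$ such that, for $0<s\le2$ and $0<t\le1$,
\[
\mathrm{tr}\,\bC_\bx(\bI_p/t)\le c_p(1+\E\|\bx\|^s)\,t^{s/2-1}\{1+\log(1/t)\}^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\by=\bx+\beps$ and let $\phi$ be the density of $\beps\sim\mathcal{N}(\mathbf{0},\bM)$. Given $\by$, the distribution of $\bx$ has a density proportional to $\phi(\by-\cdot)$ with respect to its unconditional distribution. It therefore has all moments, and it is non-degenerate when $\bx$ is. Together with $\Cov(\bx\mid\by)=\Cov(\beps\mid\by)$ this proves (i). It also shows that
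\begin{equation}\label{eq:var}
\bv^\top\bC_\bx(\bM)\bv=\min_G\E\{\bv^\top\bx-G(\by)\}^2,
\end{equation}
where $G$ runs over the measurable functions. For (ii), write the noisier observation as $\by+\beps'$ with an independent $\beps'\sim\mathcal{N}(\mathbf{0},\bM'-\bM)$, and apply \eqref{eq:var} conditionally on $\beps'$. Part (iii) follows from \eqref{eq:var}, because a function of $\bA\by+\bbeta$ is a function of $\by$, and conversely if $\bA$ is invertible. In (iv), the pairs $(\bx_i,\by_i)$ are independent, so the conditional distribution is a product.

For (v), define for $\bw\in\R^p$
\begin{gather*}
P_0(\bw)=\E\,\phi(\bw-\bx),\qquad\mathbf{P}_1(\bw)=\E\{(\bw-\bx)\phi(\bw-\bx)\},\\
\mathbf{P}_2(\bw)=\E\{(\bw-\bx)(\bw-\bx)^\top\phi(\bw-\bx)\}.
\end{gather*}
Then $\bC_\bx(\bM)=\int(\mathbf{P}_2-\mathbf{P}_1\mathbf{P}_1^\top/P_0)\,d\bw$. All three are expectations of bounded continuous functions, so they converge pointwise along $\bx_j$. The integrand lies between $\mathbf{0}$ and $\mathbf{P}_2$, and $\int\mathbf{P}_2\,d\bw=\bM$ for every distribution. The generalized dominated convergence theorem, applied to quadratic forms, gives (v).

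For (vi), write $\beps=t^{-1/2}\bz$, $\rho=1+\log(1/t)$ and $R=t^{-1/2}\rho$. Let $\Pi$ be the nearest point projection onto the ball of radius $R$ about the origin. Since $\Pi$ is $1$-Lipschitz, the error of the estimator $\by-\Pi(\by)$ of $\bx$ has norm
\[
\|\Pi(\bx+\beps)-\beps\|\le\min(\|\bx\|,2R)+(\|\beps\|-R)_+ .
\]
The square of the first term is at most $(2R)^{2-s}\|\bx\|^s\le4t^{s/2-1}\rho^2\|\bx\|^s$. As $w_+^2\le e^w$, the square of the second is at most $t^{-1}e^{\|\bz\|-\rho}\le e^{\|\bz\|}$. Taking expectations and using \eqref{eq:var} gives (vi).
\end{proof}

The second lemma justifies Definition \ref{def:S}. The contraction argument is that of Thompson \cite{Thompson}. Cohen and Peng \cite{CP} use the same idea for the functional of Lewis.

\begin{lemma}\label{lem:fixed}
For $\bx\in\D(\R^p)$, the map $\bF_\bx$ takes $\R^{p\times p}_{++}$ into itself and has a unique fixed point $\Sr(\bx)$, to which its iterates converge. For $\bM\in\R^{p\times p}_{++}$ and $\kappa>0$,
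\[
\bF_\bx(\bM)\le\kappa\bM\ \Rightarrow\ \Sr(\bx)\le\kappa^{1/\gamma}\bM,\qquad
\bF_\bx(\bM)\ge\kappa\bM\ \Rightarrow\ \Sr(\bx)\ge\kappa^{1/\gamma}\bM .
\]
\end{lemma}

\begin{proof}
The integral defining $\bF_\bx(\bI_p)$ converges at infinity by Lemma \ref{lem:C}(i), and at zero by Lemma \ref{lem:C}(vi) with a suitable $s\in(r,2]$. A change of variables gives $\bF_\bx(\lambda\bM)=\lambda^{1-\gamma}\bF_\bx(\bM)$, and $\bF_\bx$ is monotone by Lemma \ref{lem:C}(ii). So $\bF_\bx(\bM)$ is finite for all $\bM$, and it is positive definite by Lemma \ref{lem:C}(i). Monotonicity and homogeneity also make $\bF_\bx$ a contraction, with constant $1-\gamma$, in the metric
\[
d(\bM,\bM')=\min\{\log\lambda:\lambda\ge1,\ \lambda^{-1}\bM\le\bM'\le\lambda\bM\}.
\]
This metric is complete, as its closed balls are compact, so Banach's fixed point theorem applies.

Suppose that $\bF_\bx(\bM)\le\kappa\bM$, and let $\lambda$ be the least number with $\Sr(\bx)\le\lambda\bM$. Applying $\bF_\bx$ gives $\Sr(\bx)\le\lambda^{1-\gamma}\kappa\bM$, so $\lambda^\gamma\le\kappa$. The other implication is proved in the same way.
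\end{proof}

In the third lemma, $J$ is twice the mutual information between $\bx$ and $\by$, although we do not need this. The formulas for its gradient and Hessian are known \cite{GSV,PP}, and we derive the case that we use.

\begin{lemma}\label{lem:J}
Let $\bx$ be bounded and let $\bz\sim\mathcal{N}(\mathbf{0},\bI_p)$ be independent of $\bx$. For $\bq\in[0,\infty)^p$ put $y_i=q_ix_i+\sqrt{q_i}\,z_i$ and
\[
m_i(\bq)=\E\{\Var(x_i\mid\by)\},\qquad\bmm=(m_1,\ldots,m_p)^\top,\qquad J(\bq)=\int_0^1\bq^\top\bmm(w\bq)\,dw .
\]
Then each $m_i$ is continuous and non-increasing in every coordinate. Moreover, for all $\bq,\bq'\in[0,\infty)^p$,
\begin{equation}\label{eq:J}
J(\bq')-J(\bq)=\int_0^1(\bq'-\bq)^\top\bmm\{\bq+w(\bq'-\bq)\}\,dw\le(\bq'-\bq)^\top\bmm(\bq).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda(\bw,\bq)=\log\E\exp(\bw^\top\bx-\frac12\sum_iq_ix_i^2)$, and let subscripts on $\Lambda$ denote derivatives in $\bw$. As $\bx$ is bounded, $\Lambda$ is smooth and each of its derivatives of positive order is bounded. By Bayes' formula, $\E(x_j\mid\by)=\Lambda_j(\by,\bq)$ and $\Cov(x_i,x_j\mid\by)=\Lambda_{ij}(\by,\bq)$. Thus $m_i(\bq)=\E\,\Lambda_{ii}(\by,\bq)$, which is continuous in $\bq$. In the open orthant, conditioning on $\by$ and Gaussian integration by parts give
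\[
\frac{\partial m_i}{\partial q_j}
=\E\Big\{\frac{\partial\Lambda_{ii}}{\partial q_j}+\Big(x_j+\frac{z_j}{2\sqrt{q_j}}\Big)\Lambda_{iij}\Big\}
=\E\Big\{\frac{\partial\Lambda_{ii}}{\partial q_j}+\Lambda_j\Lambda_{iij}+\frac12\Lambda_{iijj}\Big\}.
\]
Differentiating the identity $\partial\Lambda/\partial q_j=-\frac12(\Lambda_{jj}+\Lambda_j^2)$ twice in $w_i$ shows that the last expression equals $-\E\,\Lambda_{ij}^2$. So the Jacobian of $\bmm$ is symmetric and has non-positive entries. It is negative semidefinite by the Schur product theorem. Hence, in the open orthant, $\bmm$ is the gradient of $J$ and $J$ is concave. This proves the claims there, and they extend to the boundary by continuity.
\end{proof}

The last lemma says that a Laplace term can absorb a small displacement of the jumps of a compound Poisson distribution. The idea of making a signed measure positive by convolution goes back to Ruzsa and Sz\'ekely \cite{RS}. Laplace noise is used for a related purpose in \cite[Lemma 3.1]{FMT}.

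\begin{lemma}\label{lem:absorb}
Let $\varepsilon>0$ and $\psi(\bw)=(2\varepsilon)^{-p}\exp(-\|\bw\|_1/\varepsilon)$. Let $\mu$ be a finite measure on $\R^p$ with bounded support, and let $\bT_\delta\to\bT_0$ as $\delta\downarrow0$. Then for all small $\delta$ there is a probability density $\psi_\delta$ with
\[
\psi*\CP(\bT_\delta\mu)=\psi_\delta*\CP(\bT_0\mu).
\]
\end{lemma}

\begin{proof}
The signed measure $\tau=\bT_\delta\mu-\bT_0\mu$ has total mass zero. For all $\bw,\bv,\bv'$ we have $\psi(\bw-\bv)\le e^{\|\bv\|_1/\varepsilon}\psi(\bw)$ and
\[
|\psi(\bw-\bv')-\psi(\bw-\bv)|\le\big(e^{\|\bv'-\bv\|_1/\varepsilon}-1\big)e^{\|\bv\|_1/\varepsilon}\,\psi(\bw).
\]
As $\mu$ has bounded support, it follows that for small $\delta$ we have $\psi*|\tau|\le C\psi$ and $|\psi*\tau|\le\eta_\delta\psi$, where $C$ does not depend on $\delta$ and $\eta_\delta\to0$. By induction, $|\psi*\tau^{*i}|\le\eta_\delta C^{i-1}\psi$ for $i\ge1$. Hence the series $\psi_\delta=\sum_{i\ge0}\psi*\tau^{*i}/i!$ converges in $L_1$, and $\psi_\delta\ge(1-\eta_\delta e^C)\psi\ge0$ for small $\delta$. Its Fourier transform is $\hat\psi\exp(\hat\tau)$, which equals one at the origin. Since $\exp(\hat\tau)$ is the ratio of the characteristic functions of $\CP(\bT_\delta\mu)$ and $\CP(\bT_0\mu)$, the claim follows.
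\end{proof}

\begin{thebibliography}{99}

\bibitem{CP} M.~B. Cohen and R.~Peng, $\ell_p$ row sampling by Lewis weights, \emph{Proc. 47th ACM Symposium on Theory of Computing} (2015), 183--192.

\bibitem{Gini} X.~Dang, H.~Sang and L.~Weatherall, Gini covariance matrix and its affine equivariant version, arXiv:1610.07925.

\bibitem{Dudley} R.~M. Dudley, Some facts about functionals of location and scatter, in \emph{High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. 51 (2006), 207--219.

\bibitem{FMT} T.~Fritz, X.~Mu and O.~Tamuz, Monotone additive statistics on heavy-tailed convolution semigroups, arXiv:1912.01733 (2026 version).

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.

\bibitem{Lewis} D.~R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.

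\bibitem{Mattner} L.~Mattner, What are cumulants?, \emph{Doc. Math.} 4 (1999), 601--622.

\bibitem{NT} K.~Nordhausen and D.~E. Tyler, A cautionary note on robust covariance plug-in methods, \emph{Biometrika} 102 (2015), 573--588.

\bibitem{PP} M.~Payar\'o and D.~P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, \emph{IEEE Trans. Inform. Theory} 55 (2009), 3613--3628.

\bibitem{RS} I.~Z. Ruzsa and G.~J. Sz\'ekely, \emph{Algebraic Probability Theory}, Wiley, 1988.

\bibitem{SZ} G.~Schechtman and A.~Zvavitch, Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$, \emph{Math. Nachr.} 227 (2001), 133--142.

\bibitem{Thompson} A.~C. Thompson, On certain contraction mappings in a partially ordered vector space, \emph{Proc. Amer. Math. Soc.} 14 (1963), 438--443.

\bibitem{VG} S.~Verd\'u and D.~Guo, A simple proof of the entropy-power inequality, \emph{IEEE Trans. Inform. Theory} 52 (2006), 2165--2166.

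\bibitem{Virta} J.~Virta, On characterizations of the covariance matrix, arXiv:1810.01147 (2018).

\bibitem{Whitmeyer} M.~Whitmeyer, Two moments for risk-monotone additive statistics, arXiv:2608.10883 (2026).

\bibitem{WV} Y.~Wu and S.~Verd\'u, Functional properties of minimum mean-square error and mutual information, \emph{IEEE Trans. Inform. Theory} 58 (2012), 1289--1301.

\bibitem{Zamir} R.~Zamir, A proof of the Fisher information inequality via a data processing argument, \emph{IEEE Trans. Inform. Theory} 44 (1998), 1246--1250.

\end{thebibliography}

\end{document}
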